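# Spurious Slow Koopman Modes of Entropic Optimal Transport: Sharp Exponents for High-Dimensional Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain Dynamics (DoDyn) represents source and target samples by the slow modes of a Koopman operator built from entropic optimal transport. Its invariance bound loses a factor exponential in the cost spread over the regularization $\varepsilon$, and it uses one eigenfunction per class. We determine the limits of both in a basic model: equally sized standard Gaussian classes with equidistant means, a translated target, one isotropic component per sample, and dimension $d\gg\log n$. For $\varepsilon=O(\sqrt{d/\log n})$, we compute the exponents of the spectral gap and of the number of slow modes.

The answer depends on the arithmetic of the two sample sizes. If their ratio is $q/p$ in lowest terms, then below explicit thresholds on the regularization and the component variance, trees of $p$ source and $q$ target samples trap the walk. If the ratio tends to an irrational number, the trapping exponent is zero. For one class, equal sample sizes and fixed hyperparameters, the gap is $\exp\{-(2-\sqrt2+o(1))\sqrt{d\log n}/\varepsilon\}$, and the exponential loss cannot be removed. In an example with vanishing transport leakage, the first $n^{0.62}$ eigenfunctions are asymptotically orthogonal to the centered class posteriors. Changing the sample ratio from $1$ to $4/5$ makes one eigenfunction per class sufficient.

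## 1 Introduction

An optimal transport (OT) plan between two datasets can be read as a random walk that moves back and forth between them. If the plan rarely joins different classes, class labels change slowly along the walk, and one may hope to recover them from its slow eigenfunctions. Sad Saoud, Ngolè Mboula and Gouy-Pailler [1] develop this idea into the domain adaptation method DoDyn. They prove that a slow mode is nearly constant on each class, with a constant proportional to $e^{2\Delta C/\varepsilon}$, where $\Delta C$ is the spread of the costs within the class. They also recommend using as many eigenfunctions as there are classes. Both statements depend on whether the walk can be slow for reasons unrelated to the classes. For Gaussian populations, the gap within a class does not depend on the dimension. Most experiments in [1], however, place one component on each sample, and high-dimensional samples behave very differently.

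**Contributions.** We work in the Gaussian model of Section 4.1, with $d\gg\log n$ and $\varepsilon=O(\sqrt{d/\log n})$. First, we count the slow modes on the exponential scale, including arbitrarily small $\varepsilon$ (Theorem 1). At small regularization, the trapping exponent is positive at every rational sample ratio and zero at every irrational one. Second, we locate the class separation above which one eigenfunction per class suffices, and find the exact power of $n$ needed below it, provided the Gaussian lifting mixes the classes more slowly than the plan does (Theorem 2). Third, for a single class we determine the optimal constant in the invariance bound of [1] to leading exponential order (Corollary 1).

**Notation.** Limits are taken as $n\to\infty$, and *w.h.p.* means with probability tending to one. We write $L=\log n$ and $x_+=\max(x,0)$. Each $o(1)$ is bounded by a deterministic null sequence, uniformly over samples and edges. A statement that holds w.h.p. for every fixed error $\delta>0$ also holds for some $\delta_n\to0$, and we use this without comment. Constants $C,c_0,c_1$ do not depend on $n$.

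## 2 Related Work

**Spectra of Transport Plans.** Singular vectors of entropic plans are used for coherent sets in [2] and for joint embeddings in [3]. The closest analysis is that of Landa, Kluger and Ma [3], who show that the plan concentrates around a population kernel in a high-dimensional latent manifold model. Concentration and scaling limits for Sinkhorn-scaled random matrices are proved in [4, 5]. We treat a regime in which the plan need not concentrate, because a few entries can carry almost all the mass of a row.

**Gap Estimates.** The second singular value of the normalized plan determines the asymptotic rate of Sinkhorn's algorithm [6, 7]. General contraction bounds degrade exponentially in the cost spread over $\varepsilon$ [8], while polynomial bounds hold for suitable continuous marginals [9]. We are not aware of earlier exact exponents for high-dimensional samples, or of their dependence on the sample ratio.

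**Borrowed Ideas.** The constant $\varphi$ below is the free energy of Derrida's random energy model [10]. Subsets of equal mass are the classical cause of degeneracy in transportation polytopes [11]. Small trees produce uninformative eigenvectors in sparse graphs [12]. The function $E$ below is the reliability function of orthogonal Gaussian signals, and our upper bound on overlaps is Gallager's argument [13]. Our control of the potentials is a stability argument in the spirit of [14]. Lemma 5 is a bipartite version of the known expansion of high-dimensional geometric graphs [15].

## 3 Background

### 3.1 The Lifted Coupling

Give the source samples $x_i$ equal weights, and likewise the target samples $y_j$. Their entropic plan $\pi$ is the diagonal scaling of $(e^{-|x_i-y_j|^2/\varepsilon})$ with these marginals. We view the samples as the vertices of a complete bipartite graph. Let $\phi_v$ be the Gaussian density with covariance $\sigma^2I$ centered at sample $v$, and let $P_S,P_T$ be the resulting mixtures. The Koopman operator of [1] is

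$$
\mathcal Kf(x)=\frac{\sum_{i,j}\pi_{ij}\left[\phi_i(x)\int f\phi_j+\phi_j(x)\int f\phi_i\right]}{P_S(x)+P_T(x)} .
$$

It is self-adjoint on $L^2(\nu)$, where $\nu=(P_S+P_T)/2$. It vanishes on the orthogonal complement of $\mathcal H=\operatorname{span}\{\phi_v/\nu\}$. We order its eigenfunctions in $\mathcal H$ by their eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$.

For a single class and an eigenpair $(\lambda,f)$, the invariance bound [1, Prop. 2] reads

$$
\min_{z\in\mathbb R}\int_U(f-z)^2\,dx\le\frac{4(1-\lambda)\,\Gamma}{V^{\min}\xi_0^2}\,\|f\|^2_{L^2(\nu)},\qquad \Gamma=e^{2\Delta C/\varepsilon}. \tag{1}
$$

Here $U$ is the union of the cores $\{P_S\ge\xi_0\}$ and $\{P_T\ge\xi_0\}$, and $V^{\min}>0$ is the smaller of their volumes.

### 3.2 Reduction to Two Dirichlet Forms

Suppose each of $N_c$ classes has $n$ source and $n'$ target samples. Set $P=N_cn\,\pi$ and $\mu=n/n'$. We call $P_{ij}=P_{ji}$ the *mass* of the edge $ij$. The total mass $\mu_v$ at a vertex is $1$ at a source and $\mu$ at a target. Vectors indexed by vertices carry the norm $\|u\|^2=\sum_v\mu_vu_v^2$. Define

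$$
W_{vv'}=\frac{P_{vv'}}{\mu_v},\qquad O_{vv'}=\int\frac{\phi_v\,\mu_{v'}\phi_{v'}}{\sum_l\mu_l\phi_l},
$$

$$
\mathcal D(u)=\langle u,(I-W)u\rangle=\sum_{i,j}P_{ij}(u_i-u_j)^2,\qquad \mathcal O(u)=\langle u,(I-O)u\rangle .
$$

> **Lemma 1 (Energy comparison).** On $\mathcal H$, the operator $\mathcal K$ is unitarily equivalent to $O^{1/2}WO^{1/2}$. The form $\mathcal E(u)=\langle u,(I-O^{1/2}WO^{1/2})u\rangle$ satisfies $\frac15(\mathcal D+\mathcal O)\le\mathcal E\le5(\mathcal D+\mathcal O)$.

All proofs are in Appendix A.

## 4 Slow Modes of High-Dimensional Samples

### 4.1 Model and Exponents

Fix $N_c\ge1$ and $\theta>0$. We make three assumptions.

**(A1) Data.** We have $d/L\to\infty$. Writing $c(v)$ for the class of $v$,

$$
x_i=\mathbf m_{c(i)}+\xi_i,\qquad y_j=\mathbf m_{c(j)}+\eta_j+\zeta .
$$

The noise vectors $\xi_i,\eta_j$ are independent with law $\mathcal N(0,I_d)$. The means $\mathbf m_c$ are orthogonal with $|\mathbf m_c|^2=\theta\sqrt{2dL}$. The shift $\zeta$ is deterministic and otherwise arbitrary.

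**(A2) Sample ratio.** Either $n'/n=q/p$ for fixed coprime positive integers $p,q$, and we set $h=p+q$, or $n'/n$ tends to a positive irrational number, and we set $h=\infty$.

**(A3) Hyperparameters.** Put $\Lambda=2\sqrt{2dL}/\varepsilon$ and $\alpha=\sqrt{d/(2\sigma^2L)}$. The limits

$$
\tau=\lim\frac{2L}{\Lambda}\in[0,\infty),\qquad \beta=\lim\frac{L\,E(\alpha)}{\Lambda}\in[0,\infty]
$$

exist, where $E(\alpha)=(\alpha-1)_+^2$ for $\alpha\le2$ and $E(\alpha)=\alpha^2/2-1$ for $\alpha\ge2$.

Thus $\Lambda\to\infty$ and $n=e^{\Lambda(\tau/2+o(1))}$. Fixed values of $\varepsilon$ and $\sigma$ give $\tau=0$ and $\beta=\infty$. Define

$$
\varphi=\max_{0\le s\le1}\Big[s+\frac\tau2(1-s^2)\Big]=\begin{cases}1,&\tau\le1,\\ (\tau+\tau^{-1})/2,&\tau\ge1,\end{cases}
$$

$$
\gamma=\frac12\Big(\sqrt{\tfrac h{h-1}}-\varphi\Big)_+,\qquad 
\kappa=\min_{0\le s\le\sqrt2}\Big[\frac\tau2(s^2-1)+(\varphi+\theta-s)_+\Big].
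$$

We set $\gamma=0$ if $h=\infty$, and $\kappa=0$ if $N_c=1$. For finite $h$, let

$$
\Sigma(t)=h-(h-1)(\varphi+2t)^2 .
$$

The exponent $\gamma$ measures escape from the deepest trap, $\kappa$ measures transport between classes, and $\beta$ measures mixing through Gaussian overlap.

### 4.2 Main Results

> **Theorem 1 (Number of slow modes).** Assume (A1)–(A3), fix $t>0$, and let $N(t)=\#\{\ell:1-\lambda_\ell\le e^{-\Lambda t}\}$. Then, w.h.p.,
>
> 1. $N(t)=n^{\Sigma(t)+o(1)}$ if $t<\min(\gamma,\beta)$;
> 2. $N(t)=N_c$ if $\gamma<t<\min(\kappa,\beta)$;
> 3. $N(t)=1$ if $t>\min\{\beta,\max(\gamma,\kappa)\}$.
>
> Consequently, $1-\lambda_2=\exp\{-\Lambda(\min\{\beta,\max(\gamma,\kappa)\}+o(1))\}$.

For finite $h$, we have $\gamma>0$ exactly when $\tau<(\sqrt h+1)/\sqrt{h-1}$. With equal sample sizes, the critical regularization is therefore $(2+\sqrt2)\sqrt{d/\log n}$.

To measure class information, consider the centered class posterior

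$$
F_c=\frac{\sum_{v:\,c(v)=c}\mu_v\phi_v}{\sum_v\mu_v\phi_v}-\frac1{N_c}\in\mathcal H .
$$

Let $\mathcal R_c(k)$ be the fraction of its squared norm retained by projection on the first $k$ eigenfunctions, or on all of them if $k\ge\dim\mathcal H$.

> **Theorem 2 (Number of eigenfunctions needed).** Assume (A1)–(A3), $N_c\ge2$ and $\kappa<\beta$. The following hold w.h.p. for every class $c$.
>
> 1. If $\kappa>\gamma$, then $\mathcal R_c(N_c)=1-o(1)$.
> 2. If $\kappa<\gamma$ and $\delta>0$ is fixed, then $\mathcal R_c(k)=o(1)$ for $k\le n^{\Sigma(\kappa)-\delta}$, and $\mathcal R_c(k)=1-o(1)$ for $k\ge n^{\Sigma(\kappa)+\delta}$.

Given the samples and $\varepsilon$, let $\Gamma^*$ be the smallest $\Gamma$ for which (1) holds for all $\sigma$, all thresholds $\xi_0$ and all eigenfunctions.

> **Corollary 1 (Optimal invariance constant).** Assume (A1), (A2), $N_c=1$, $2L/\Lambda\to\tau<\infty$ and $\log d=o(\Lambda)$. Then $\Gamma^*=e^{\Lambda(\gamma+o(1))}$ w.h.p. If also $n'=n$, $\tau\le1$ and $\zeta=0$, then w.h.p.
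> $$\Gamma^*\ge\exp\Big\{\Big(\frac{\sqrt2-1}{8}-o(1)\Big)\frac{\Delta C}{\varepsilon}\Big\}.$$

The exponential dependence in (1) is thus necessary even for two typical samples from the same Gaussian.

### 4.3 Potentials and Traps

With $\hat\xi=\xi/|\xi|$, define the *score* of an edge by

$$
g_{ij}=\sqrt{d/(2L)}\,\langle\hat\xi_i,\hat\eta_j\rangle .
$$

The largest score at a typical vertex is about $1$, and the largest score overall is about $\sqrt2$. The main step is a one-sided bound on every Sinkhorn potential, valid however small $\varepsilon$ is. All statements in this subsection assume (A1)–(A3).

> **Proposition 1 (Form of the plan).** W.h.p. there are uniformly bounded numbers $r_v\ge-o(1)$, called *depths*, such that for all $i,j$,
> $$P_{ij}=\exp\{\Lambda(g_{ij}-\varphi-\theta\mathbf 1_{c(i)\ne c(j)}-r_i-r_j+o(1))\}. \tag{2}$$
> The mass between different classes is at most $ne^{-\Lambda(\kappa-o(1))}$ in total, and at most $e^{\Lambda((\sqrt2-\varphi)_+-\theta+o(1))}$ at each vertex.

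Large scores force large depths, which weaken the other edges at the same vertices. A set of vertices can become nearly isolated only if its source and target masses nearly agree. Under (A2), a set of bounded size needs at least $h$ vertices for this.

> **Proposition 2 (Traps).** If $0<t<\gamma$, then w.h.p. there are $n^{\Sigma(t)-o(1)}$ disjoint sets of $p$ sources and $q$ targets, each with boundary mass at most $e^{-\Lambda(t-o(1))}$.

> **Proposition 3 (Mixing outside the traps).** Fix $t>0$ and a sufficiently small $\delta>0$. In the graph of edges with $g_{ij}\ge\varphi+2t-\delta$, let $Y$ be the union of the components with at least $h$ vertices. W.h.p. there are linear functionals $\bar u_1,\dots,\bar u_{N_c}$ such that, for all $u$ and with $B=\max_{c,c'}|\bar u_c-\bar u_{c'}|$,
> $$\sum_{v\notin Y}(u_v-\bar u_{c(v)})^2\le e^{\Lambda(t+4\delta)}\mathcal D(u)+CnB^2,\qquad nB^2\le e^{\Lambda(\kappa+6\delta)}\mathcal D(u).$$

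> **Lemma 2 (Gaussian overlap).** Fix $t>0$. If $t<\beta$, then w.h.p. $\mathcal O(u)\le o(e^{-\Lambda t})\|u\|^2$ for all $u$. If $t>\beta$, then w.h.p. $\|u\|^2\le o(e^{\Lambda t})(\mathcal O(u)+\mathcal D(u))$ for all $u\perp\mathbf 1$.

## 5 An Example

Take any fixed $\varepsilon,\sigma>0$, any $N_c\ge2$, and $\theta=1/2$. Then $\varphi=1$, $\beta=\infty$ and $\kappa=3/2-\sqrt2\approx0.086$. By Proposition 1, the leakage at every sample is smaller than any power of $1/n$, so the plan matches the classes almost perfectly. Theorem 2 gives the following values, with exponents rounded.

| $n'/n$ | $h$ | $\gamma$ | Eigenfunctions needed |
|---|---|---|---|
| $1$ | $2$ | $0.207$ | $n^{16\sqrt2-22+o(1)}\approx n^{0.627}$ |
| $1/2$ | $3$ | $0.112$ | $n^{32\sqrt2-45+o(1)}\approx n^{0.255}$ |
| $4/5$ | $9$ | $0.030$ | $N_c$ |
| irrational limit | $\infty$ | $0$ | $N_c$ |

In this example, discarding a fifth of each target class reduces the required embedding dimension from a power of $n$ to $N_c$.

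## 6 Conclusion

For high-dimensional Gaussian classes, the slow spectrum of DoDyn is governed by class separation, Gaussian overlap and small trees of equal source and target mass. We computed the resulting exponents, with matching upper and lower bounds. The results concern the operator with exact overlap matrices. The training loss of [1] also uses source labels, so it may select the class functions from a large slow subspace. We do not treat sample ratios that approach a rational number without being equal to it, and a zero exponent gives only a gap of at least $e^{-o(\Lambda)}$.

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 1

Use the density $\tilde\nu=\sum_v\mu_v\phi_v$, which is a multiple of $\nu$. Let $(Qf)_v=\int f\phi_v$. Its adjoint is $Q^*u=\sum_v\mu_vu_v\phi_v/\tilde\nu$, so $\mathcal K=Q^*WQ$ and $O=QQ^*$. The matrix $O$ is stochastic, and Gaussians with distinct centers are linearly independent. Hence $0\prec O\preceq I$. The map $J=Q^*O^{-1/2}$ is an isometry onto $\mathcal H$, and $J^*\mathcal KJ=O^{1/2}WO^{1/2}$.

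We have $\mathcal E(u)=\mathcal O(u)+\mathcal D(O^{1/2}u)$. Since $(1-\sqrt x)^2\le1-x$ on $[0,1]$,

$$
\mathcal D(u-O^{1/2}u)\le2\|u-O^{1/2}u\|^2\le2\mathcal O(u).
$$

Each of $\mathcal D(u)$ and $\mathcal D(O^{1/2}u)$ is therefore at most twice the other plus $4\mathcal O(u)$. ∎

### A.2 Statistics of the Scores

The inner product of two independent uniform directions has density proportional to $(1-z^2)^{(d-3)/2}$. Since $L/d\to0$,

$$
\rho_s:=\Pr(g_{ij}\ge s)=n^{-s^2+o(1)}\qquad(s\ge0\text{ fixed}).
$$

A union bound gives $\max|g_{ij}|\le\sqrt2+o(1)$ w.h.p. Also w.h.p., all noise vectors have squared norm $(1+o(1))d$, pairwise inner products $o(d)$, and components $O(\sqrt L)$ along $\zeta$ and each $\mathbf m_c$. As $|\mathbf m_c|^2=o(d)$, it follows that

$$
|x_i|^2=(1+o(1))d,\qquad\langle x_i,x_l\rangle=o(d)\ \ (l\ne i),\qquad\frac{\langle x_i,\eta_j\rangle}{\sqrt{2dL}}=g_{ij}+o(1), \tag{3}
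$$

$$
w_{ij}:=\frac{\langle x_i,y_j-\zeta\rangle}{\sqrt{2dL}}-\theta=g_{ij}-\theta\mathbf 1_{c(i)\ne c(j)}+o(1). \tag{4}
$$

The vectors $x_i$ and $y_j-\zeta$ play symmetric roles, so each statement below also holds with the domains exchanged.

> **Lemma 3.** The following hold w.h.p., for fixed $s\ge0$ and $k\ge2$.
>
> (a) If $s<1$, the number of edges of score at least $s$ from any vertex into any class of the other domain is $1+o(1)$ times its mean. Moreover, every nonempty set $F$ of edges at a common vertex satisfies
> $$\sum_{e\in F}e^{\Lambda g_e}\le\exp\{\Lambda(\max(\varphi,\max_Fg)+o(1))\}.$$
>
> (b) At most $n^{k-(k-1)s^2+o(1)}$ trees on $k$ vertices have all their scores at least $s$.
>
> (c) Fix a bipartite tree on $k$ vertices, with a domain and class prescribed for each vertex. If $s^2<k/(k-1)$, it has at least $n^{k-(k-1)s^2-o(1)}$ *clean copies at level $s$*. These are copies whose edges have score $s+o(1)$, and such that all other edges touching them have score at most $1+o(1)$.

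*Proof.* By rotation invariance and successive removal of leaves, the scores on a forest are independent. Markov's inequality gives (b), and Chernoff's bound gives the first claim of (a).

For the second claim, split the scores into intervals of length $\delta$, counting negative scores with the first interval. The interval starting at $s\in[0,1)$ contributes at most $n^{1-s^2+o(1)}e^{\Lambda(s+\delta)}\le e^{\Lambda(\varphi+\delta+o(1))}$. Only $n^{o(1)}$ scores at a vertex exceed $1$. Letting $\delta\to0$ proves (a).

For (c), we first show that any fixed finite edge set with levels $s_e\ge0$ satisfies

$$
\Pr(g_e\ge s_e\text{ for all }e)\le n^{-\sum_es_e^2+o(1)}. \tag{5}
$$

Outside an event of probability $O(e^{-\sqrt{dL}/2})$, the source directions involved have pairwise inner products at most $(L/d)^{1/4}$ in absolute value. This probability is smaller than every power of $1/n$. Given the sources, the targets are independent. Target $j$ must satisfy $\sqrt{d/(2L)}\langle\hat\eta_j,\sum_is_{ij}\hat\xi_i\rangle\ge\sum_is_{ij}^2$, and the vector $\sum_i s_{ij}\hat\xi_i$ has squared norm $\sum_is_{ij}^2+o(1)$. This proves (5).

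Now count the copies with all scores in $[s,s+\delta]$. Their expected number is $M=n^{k-(k-1)s^2+o(1)}$, and disjoint copies are independent. Two copies sharing $l\ge1$ vertices share at most $l-1$ edges. By (5), such pairs contribute at most $M^2n^{-l+(l-1)s^2+o(1)}$ to the variance. The exponent is affine in $l$ and negative at $l=1$ and $l=k$, so the count is $(1+o(1))M$ w.h.p. Again by (5), the expected number of these copies touched by another edge of score at least $1+\delta$ is at most $Mn^{1-(1+\delta)^2+o(1)}=o(M)$. ∎

We use Gaussian concentration in the following form: a $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/(2K^2)}$.

> **Lemma 4.** Fix $s,\delta>0$ with $s^2+\delta^2<1$, and let $m=\lceil n^{1-s^2-\delta^2/2}\rceil$. For each source $i$ and set $S$ of $m$ targets, let $\Psi_{i,S}:\mathbb R^d\to\mathbb R$ be a Lipschitz function determined by the samples outside $S$. Suppose its gradient lies almost everywhere in the convex hull of $\{x_l/\sqrt{2dL}:l\ne i\}$. Then w.h.p., for all $(i,S)$ with $g_{ij}\ge s$ on $S$,
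> $$\frac1m\sum_{j\in S}\Psi_{i,S}(\eta_j)\le\mathbb E_\eta\Psi_{i,S}(\eta)+\delta,$$
> where $\eta$ is an independent standard Gaussian vector.

*Proof.* Condition on the samples outside $S$, with the sources satisfying the first two estimates in (3). The variable

$$
\sum_{j\in S}\Big[s\frac{\langle x_i,\eta_j\rangle}{\sqrt{2dL}}+\delta\big(\Psi_{i,S}(\eta_j)-\mathbb E_\eta\Psi_{i,S}\big)\Big]
$$

has mean zero and squared Lipschitz constant at most $m(s^2+\delta^2+o(1))/(2L)$. On the event (3), failure at $(i,S)$ forces it to exceed $m(s^2+\delta^2-o(1))$. This has probability at most $n^{-m(s^2+\delta^2-o(1))}$. There are at most $Cn(Cn/m)^m=n^{m(s^2+\delta^2/2+o(1))}$ pairs $(i,S)$, so a union bound applies. ∎

> **Lemma 5.** Fix $s\in(0,1)$ and a class. The $n\times n'$ matrix $\mathbf A_{ij}=\mathbf 1\{g_{ij}\ge s\}$ satisfies $\|\mathbf A-\rho_s\mathbf 1\mathbf 1^\top\|=o(n\rho_s)$ w.h.p.

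*Proof.* Consider the kernel $Z(\hat\xi,\hat\eta)=\rho_s^{-1}\mathbf 1\{g\ge s\}-1$ on the sphere with its uniform probability measure. By the Funk–Hecke formula, its eigenvalues are $0$ and $\mathbb E[G_k(z)\mid g\ge s]$ for $k\ge1$. Here $z=\langle\hat\xi,\hat\eta\rangle$ and $G_k$ is the normalized Gegenbauer polynomial. Laplace's formula [16, Ch. 2] states that $G_k(z)=\mathbb E(z+\mathrm i\sqrt{1-z^2}X)^k$, where $X$ is a coordinate of a uniform point on $S^{d-2}$. Hence $|G_k(z)|\le|z|+(d-1)^{-1/2}$. Since $\mathbb E[z\mid g\ge s]\le2\sqrt{2L/d}+\rho_2/\rho_s$, the kernel has operator norm $o(1)$.

We use Rudelson's inequality in the form [17, Thm. 5.48]. If $\mathbf M$ has $N\ge2$ i.i.d. rows $X_l$ with second moment operator $\mathbf S$, then

$$
\mathbb E\|\mathbf M\|^2\le2N\|\mathbf S\|+C\log N\;\mathbb E\max_l\|X_l\|^2 .
$$

The bound is dimension-free, so it extends to rows in a separable Hilbert space by projection and monotone convergence.

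Apply it first to the rows $Z(\hat\xi_i,\cdot)$, whose squared norms are at most $1/\rho_s$. Their Gram matrix $\mathbf S$ satisfies $\mathbb E\|\mathbf S\|\le o(n)+CL/\rho_s=o(n)$. Given the sources, the vectors $(Z(\hat\xi_i,\hat\eta_j))_i$ are i.i.d. in $j$ with second moment $\mathbf S$. Their squared norms are at most $n+\rho_s^{-2}\sum_i\mathbf A_{ij}$. By Chernoff's bound, the maximum of these has unconditional expectation $O(n/\rho_s)$. A second application gives $\mathbb E\|(Z(\hat\xi_i,\hat\eta_j))_{ij}\|^2=o(n^2)$, and Markov's inequality concludes. ∎

### A.3 Proof of Proposition 1

Write $P_{ij}=\mu e^{\Lambda(w_{ij}-a_i-b_j)}$. For a vector $z$ indexed by the sources, put

$$
\psi_j(z)=\frac1\Lambda\log\sum_le^{\Lambda(w_{lj}-z_l)},\qquad H(z)=\sum_lz_l+\mu\sum_j\psi_j(z).
$$

The marginal constraints say that $b_j=\psi_j(a)$ and that $a$ minimizes the convex function $H$. By (4), $|w_{ij}|\le w_0:=2+\theta$. The row constraints then allow us to normalize $a$ to lie in the cube $\mathcal Q=[0,2w_0]^{N_cn}$. Let $\bar a_c,\bar b_c$ be the class averages of $a,b$.

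**Step 1: a uniform law of large numbers.** Let $\bar\psi_c(z)$ be the expectation of $\psi_j(z)$ over $\eta_j$, for $j$ in class $c$. Given the sources, the class average of $\psi_j(z)$ has squared Lipschitz constant $O(1/(nL))$ in the target noise. It therefore deviates from $\bar\psi_c(z)$ by $\delta$ with probability at most $2e^{-c_0\delta^2nL}$. Both functions are $1$-Lipschitz in $z$ for the sup norm, and $\mathcal Q$ has a $\delta$-net of size $e^{O_\delta(n)}$. The deviation is thus $o(1)$ uniformly on $\mathcal Q$. In particular,

$$
\bar\psi_c(a)=\bar b_c+o(1). \tag{6}
$$

**Step 2: the neighbors of every source have typical potentials.** Take $s,\delta,m$ as in Lemma 4. For a set $S$ of $m$ targets in class $c$, let $a^S$ be a measurably chosen minimizer over $\mathcal Q$ of

$$
H_S(z)=\sum_lz_l+\mu\sum_{j\notin S}\psi_j(z)+\mu m\bar\psi_c(z).
$$

It depends only on the samples outside $S$. Let $\Psi_{i,S}(\eta_j)$ be $\psi_j(a^S)$ with the term $l=i$ omitted. Lemma 4 applies to these functions, and $\mathbb E_\eta\Psi_{i,S}\le\bar\psi_c(a^S)$.

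For any source $i$, Lemma 3(a) provides such a set $S$ with $g_{ij}\ge s$ on $S$. Obtain $\tilde a$ from $a^S$ by adding $4w_0$ to coordinate $i$. This does not increase any $\psi_j$, and it makes the term $l=i$ the smallest in every sum. Hence $\psi_j(\tilde a)\le\Psi_{i,S}(\eta_j)+\Lambda^{-1}\log2$ for $j\in S$. By Lemma 4 and the two minimality properties,

$$
H(a)\le H(\tilde a)\le H_S(a^S)+4w_0+\mu m(\delta+o(1))\le H_S(a)+\mu m(\delta+o(1)).
$$

Since $H(a)-H_S(a)=\mu\sum_{j\in S}(b_j-\bar\psi_c(a))$, equation (6) gives $m^{-1}\sum_Sb_j\le\bar b_c+\delta+o(1)$.

Apply Jensen's inequality to $\sum_{j\in S}P_{ij}\le1$. This yields

$$
a_i+\bar b_c\ge s+\tfrac\tau2\big(1-s^2-\tfrac{\delta^2}2\big)-\theta\mathbf 1_{c(i)\ne c}-\delta-o(1).
$$

Let $\delta\to0$, optimize over $s$, and repeat with the domains exchanged. For all $i,j,c$,

$$
a_i+\bar b_c\ge\varphi-\theta\mathbf 1_{c(i)\ne c}-o(1),\qquad \bar a_c+b_j\ge\varphi-\theta\mathbf 1_{c(j)\ne c}-o(1). \tag{7}
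$$

**Step 3: the class averages.** By Lemma 3(b), all but $o(n)$ targets have maximal score at most $1+o(1)$. Lemma 3(a) then gives

$$
n\sum_c(\bar a_c+\bar b_c)=H(a)\le H(0)\le N_cn(\varphi+o(1)).
$$

Together with (7), this forces $\bar a_c+\bar b_c=\varphi+o(1)$ for every $c$. Define

$$
r_i=a_i-\bar a_{c(i)},\qquad r_j=b_j-\bar b_{c(j)},\qquad\theta_{cc'}=\theta\mathbf 1_{c\ne c'}+\bar a_c-\bar a_{c'} .
$$

These numbers are bounded, and (7) shows that they are all at least $-o(1)$. Equation (2) holds with $\theta_{c(i)c(j)}$ in place of the class penalty.

By Lemma 3(a), if $F$ is a set of edges at $v$ whose other endpoints have depth at least $t-o(1)$, then

$$
\sum_{e\in F}P_e\le\exp\{\Lambda((\max_Fg-\varphi)_+-r_v-t+o(1))\}. \tag{8}
$$

The choice $t=0$ is always allowed. Applying it to the other edges at both ends of a clean edge gives the following alternative:

$$
\text{a clean edge has mass at least }\tfrac12\min(1,\mu),\text{ or both its endpoints have depth }o(1). \tag{9}
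$$

**Step 4: the averages $\bar a_c$ agree.** Let $c$ minimize $\bar a_c$ and let $c^*$ maximize it. Suppose $\bar a_{c^*}-\bar a_c\ge4\delta$ for a fixed small $\delta$. Then $\theta_{cc^*}\le\theta-4\delta$, while $\theta_{c'c}\ge\theta$ for every $c'\ne c$. By Lemma 3(b), the mass entering the targets of class $c$ from other classes is at most

$$
\sum_{s\in\{0,\delta,2\delta,\dots\},\ s\le\sqrt2}n^{2-s^2+o(1)}\min\big(1,e^{\Lambda(s+\delta-\varphi-\theta+o(1))}\big). \tag{10}
$$

For each such $s$, consider the clean edges from class $c$ to class $c^*$ at level $s'=(s-\delta)_+$. By Lemma 3(c) and (9), they carry mass at least

$$
n^{2-s'^2-o(1)}\min\big(1,e^{\Lambda(s'+4\delta-\varphi-\theta-o(1))}\big).
$$

This exceeds the corresponding term of (10) by a diverging factor. The gain comes from the power of $n$ if $s\ge\delta$, and from the minimum if $s=0$. However, class $c$ has equal source and target mass, so its outflow equals its inflow. This contradiction proves (2).

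The sum (10) now bounds the mass between any two different classes. It is at most $ne^{-\Lambda(\kappa-\delta-o(1))}$ by the definition of $\kappa$. The bound at a single vertex follows from (2) and Lemma 3(a). ∎

### A.4 Proof of Proposition 2

Divide $[0,1]$ into $p$ equal source intervals and into $q$ equal target intervals, and join intervals that overlap. Since $p$ and $q$ are coprime, this graph is connected and has $p+q-1$ edges, so it is a tree. A nonempty proper set $\mathcal I$ of source intervals has a boundary point inside some target interval. Its set of neighbors $\partial\mathcal I$ therefore satisfies

$$
\mu|\partial\mathcal I|>|\mathcal I|. \tag{11}
$$

Lemma 3(c) gives $n^{\Sigma(t)-o(1)}$ clean copies of this tree inside one class, at level $\varphi+2t>1$. Distinct clean copies at this level are disjoint. We show that each has the claimed boundary mass.

Our estimates hold with deterministic errors on a single event. We may therefore take any sequence of copies on that event and pass to a subsequence along which their depths converge to limits $r_v^\infty$. By (2), a tree edge has $r_i^\infty+r_j^\infty\ge2t$, and its mass tends to zero if this inequality is strict. By (8), the other edges at $v$ carry total mass at most $e^{-\Lambda(r_v^\infty-o(1))}$.

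The copy has equal source and target mass, so its boundary mass at the sources equals its boundary mass at the targets. It thus suffices to show that all its sources, or all its targets, have $r_v^\infty\ge t$.

Let $\mathcal I$ be the set of sources minimizing $r_i^\infty$, and suppose the minimum is less than $t$. Every $j\in\partial\mathcal I$ has $r_j^\infty>t$, and $r_i^\infty+r_j^\infty>2t$ for each source $i\notin\mathcal I$ of the copy. Hence $\partial\mathcal I$ receives all but $o(1)$ of its mass from $\mathcal I$. By (11), $\mathcal I$ contains all the sources. Then $\partial\mathcal I$ contains all the targets, as required. ∎

### A.5 Proof of Proposition 3

**Step 1: vertices of small depth.** Choose $s\in(0,1)$ with $s+\frac\tau2(1-s^2)\ge\varphi-\delta$. Let $G$ be the graph of within-class edges with score at least $s$. Its degrees are of order $D=n\rho_s$. Let $T$ be the set of vertices whose scores are all at most $1+\delta$. By (8), these vertices have depth at most $\delta+o(1)$.

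Every vertex has only $o(D)$ neighbors in $G$ outside $T$. To see this for a source $i$, note first that Lemma 3(a) allows only $o(D)$ neighbors with $g_{ij}>1+\delta$. For the other neighbors, apply Lemma 4, with an error parameter smaller than $\delta$, to $\Psi(\eta)=\max_{l\ne i}\langle x_l,\eta\rangle/\sqrt{2dL}$. This function has mean at most $1+o(1)$. Hence fewer than $m=o(D)$ neighbors $j$ have $\max_{l\ne i}g_{lj}>1+\delta$.

Let $\bar u_c$ be the average of $u$ over the sources of class $c$ in $T$, and put $\tilde u_v=u_v-\bar u_{c(v)}$. Expand the squares below and apply Lemma 5. The rank-one term vanishes by the choice of $\bar u_c$, which leaves

$$
\sum_{ij\in G,\ i,j\in T}(u_i-u_j)^2\ge c_0D\sum_{v\in T}\tilde u_v^2 .
$$

By (2), an edge of $G$ from $v$ to $T$ has mass at least $D^{-1}e^{-\Lambda(r_v+2\delta+o(1))}$. Therefore $\sum_T\tilde u_v^2\le e^{\Lambda(3\delta+o(1))}\mathcal D(u)$.

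For any vertex $v$, average the inequality $\tilde u_v^2\le2(u_v-u_{v'})^2+2\tilde u_{v'}^2$ over its neighbors $v'\in T$ in $G$. Summing gives, for every fixed $t'\ge0$,

$$
\sum_{v:\,r_v\le t'}\tilde u_v^2\le e^{\Lambda(t'+3\delta+o(1))}\mathcal D(u). \tag{12}
$$

**Step 2: deep vertices outside $Y$.** Call a vertex *deep* if $r_v>t$, and *shallow* otherwise. Call an edge *heavy* if its score is at least $\varphi+2t-\delta$, which exceeds $1$ for small $\delta$. By (8), a deep vertex exchanges only $o(1)$ mass with deep vertices along edges that are not heavy.

Outside $Y$, components of heavy edges have at most $k_0$ vertices. Here $k_0=h-1$ if $h$ is finite, and Lemma 3(b) provides a constant $k_0$ if $h=\infty$. By (A2), a set with $k_1$ sources and $k_2$ targets, where $1\le k_1+k_2\le k_0$, satisfies $|k_1-\mu k_2|\ge c_0$. Its boundary mass is therefore at least $c_0$.

Start from a deep vertex $v\notin Y$ and grow a set of deep vertices within its heavy component. At each stage, the boundary bound leaves two possibilities, for a constant $c_1>0$. Either a vertex of the set exchanges mass at least $c_1$ with shallow vertices, or a heavy edge of mass at least $c_1$ leads to a new deep vertex. We add that vertex in the second case. The process stops within $k_0$ steps.

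Thus $v$ is joined, by a path of fewer than $k_0$ edges of mass at least $c_1$, to a vertex $v'$ that exchanges mass at least $c_1$ with shallow vertices. Consequently,

$$
\tilde u_v^2\le C\Big[\sum_{ij\in\text{path}}P_{ij}(u_i-u_j)^2+\sum_{l\text{ shallow}}P_{v'l}\big((u_{v'}-u_l)^2+\tilde u_l^2\big)+B^2\Big].
$$

Each path edge and each endpoint $v'$ is used for at most $k_0$ vertices $v$. Summing and applying (12) with $t'=t$ proves the first inequality.

**Step 3: comparison of classes.** Suppose $N_c\ge2$. The minimum defining $\kappa$ is attained at $s_*=\min(1/\tau,\sqrt2,\varphi+\theta)>0$. Consider the clean edges at level $s_*-\delta$ between two different classes $c,c'$. Each has mass $o(1)$ by (2), so its endpoints have depth $o(1)$ by (9). By (2) and Lemma 3(c), their total mass is at least $ne^{-\Lambda(\kappa+\delta+o(1))}$.

On each such edge,

$$
(\bar u_c-\bar u_{c'})^2\le3\big[(u_i-u_j)^2+\tilde u_i^2+\tilde u_j^2\big].
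$$

Multiply by $P_{ij}$, sum, and apply (12) with $t'=\delta$. This proves the second inequality. ∎

### A.6 Proof of Lemma 2

Put $A=d/(2\sigma^2)=\alpha^2L$ and $E=E(\alpha)$. We show that, for distinct $v,v'$ in the same domain,

$$
1-O_{vv}\le e^{-EL+o(A+L)},\qquad O_{vv'}\ge e^{-(1+E)L-o(A+L)}. \tag{13}
$$

By symmetry, assume that $v,v'$ are sources. Let $z_l$ be the center of $\phi_l$, for $l$ in either domain. The estimates preceding (3) give $|z_l|^2\ge(1-o(1))d$ and $\langle z_v,z_l\rangle=o(|z_l|^2)$ for $l\ne v$, for any $\zeta$. Let $\phi_0$ be the density of $\mathcal N(0,\sigma^2I)$, and put $R_l=\phi_l/\phi_0$.

Let $s$ be the point of $[1/2,1]$ nearest to $1/\alpha$, and put $X=L/s-(1-s)A$. Substitution in the ranges $\alpha\le1$, $1\le\alpha\le2$ and $\alpha\ge2$ gives

$$
X-L=-EL,\qquad2(1-s)^2A+\max\{(2s-1)A,X\}=(1+E)L. \tag{14}
$$

Replace $s$ by $\min(s,1-\delta_n)$, where $\delta_n\to0$ sufficiently slowly. This changes (14) by $o(A+L)$.

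Take $z=sz_v$ or $z=s(z_v+z_{v'})$, and let $l$ be any vertex not appearing in $z$. Under $\mathcal N(z,\sigma^2I)$,

$$
\mathbb ER_l^s=\exp\Big\{\frac{s\langle z,z_l\rangle}{\sigma^2}-\frac{s(1-s)|z_l|^2}{2\sigma^2}\Big\}\le e^{-s(1-s)A+o(A)}. \tag{15}
$$

**Upper bound.** For nonnegative numbers $t_l$, we have $\min(1,\sum t_l)\le(\sum t_l^s)^{1/s-1}$. Taking $t_l=R_l/R_v$ gives

$$
1-O_{vv}\le C\int\phi_0R_v^s\Big(\sum_{l\ne v}R_l^s\Big)^{1/s-1}.
$$

The function $\phi_0R_v^s$ is $e^{-s(1-s)A+o(A)}$ times the density of $\mathcal N(sz_v,\sigma^2I)$. Jensen's inequality and (15) bound the integral by $e^{X-L+o(A+L)}$.

**Lower bound.** Work under $\mathcal N(s(z_v+z_{v'}),\sigma^2I)$. The variables $\log R_v$ and $\log R_{v'}$ have mean $(2s-1)A+o(A)$. The logarithm of the density of this law relative to $\phi_0$ has mean $2s^2A+o(A)$. All three have variance $O(A)$. By Chebyshev's inequality, Markov's inequality and (15), with probability at least $1/2$ they are within $o(A+L)$ of their means and

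$$
\sum_{l\ne v,v'}R_l\le\Big(\sum_{l\ne v,v'}R_l^s\Big)^{1/s}\le e^{X+o(A+L)}.
$$

We have $O_{vv'}\ge c_0\int\phi_0R_vR_{v'}/\sum_lR_l$. Restricting this integral to that event and using (14) proves (13).

Finally, $A+L\le C(1+E)L$. If $t<\beta$, the first claim follows from $\|I-O\|\le2\max_v(1-O_{vv})$. If $t>\beta$, let $\Pi$ average within each domain. Then (13) gives $\|u-\Pi u\|^2\le o(e^{\Lambda t})\mathcal O(u)$. For $u\perp\mathbf 1$, the vector $\Pi u$ is the projection of $u$ on the domain sign, which is an eigenvector of $W$ with eigenvalue $-1$. Hence $2\|\Pi u\|^2\le\mathcal D(u)$, and the second claim follows. ∎

### A.7 Proofs of Theorems 1 and 2

We apply the min–max principle to $\mathcal E$, using Lemma 1.

**Upper bounds on $N(t)$.** Apply Proposition 3 with $t-5\delta$ in place of $t$. If $u$ vanishes on $Y$ and all $\bar u_c$ vanish, then $\mathcal E(u)\ge c_0e^{-\Lambda(t-\delta)}\|u\|^2$. Therefore $N(t)\le|Y|+N_c$.

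If $h=\infty$, then $Y$ is empty. Otherwise every vertex of $Y$ lies in a heavy tree on $h$ vertices, so Lemma 3(b) gives $|Y|\le n^{\Sigma(t)+O(\delta)}$. In particular, $Y$ is empty when $t>\gamma$ and $\delta$ is small. If also $t>\kappa$, the second inequality of Proposition 3 shows that the single constraint $\bar u_1=0$ suffices, so $N(t)=1$. If $t>\beta$, Lemma 2 gives $N(t)=1$.

**Lower bounds on $N(t)$.** Let $t<\beta$, so that $\mathcal O(u)\le o(e^{-\Lambda t})\|u\|^2$. If $t<t'<\gamma$, Proposition 2 gives $n^{\Sigma(t')-o(1)}$ disjoint traps. On the span of their indicators, $\mathcal D(u)\le e^{-\Lambda(t'-o(1))}\|u\|^2$. Letting $t'\downarrow t$ gives $N(t)\ge n^{\Sigma(t)-o(1)}$.

If $t<\kappa$, Proposition 1 gives $\mathcal D(u)\le o(e^{-\Lambda t})\|u\|^2$ for all vectors that are constant on classes. Hence $N(t)\ge N_c$. This proves Theorem 1.

**Class information.** Let $e_c=\mathbf 1_{c(v)=c}-1/N_c$. This vector is orthogonal to $\mathbf 1$ and has squared norm of order $n$. We have $F_c=JO^{1/2}e_c$. Since $\beta>0$, Lemma 2 gives $\|O^{1/2}e_c-e_c\|=o(\|e_c\|)$, so it suffices to project $e_c$.

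Let $V_t$ be the span of the eigenvectors counted by $N(t)$. If $0<t<\kappa$, then $\mathcal E(e_c)=o(e^{-\Lambda t})\|e_c\|^2$. Thus $V_t$ retains a fraction $1-o(1)$ of $\|e_c\|^2$.

If $t>\kappa$, apply Proposition 3 at a level in $(\kappa,t)$ with $\delta$ small. Then $|Y|=o(n)$. Every unit vector $u\in V_t$ has $\mathcal D(u)\le5e^{-\Lambda t}$, so

$$
\sum_{v\notin Y}(u_v-\bar u_1)^2=o(1).
$$

Hence $u$ is the sum of a constant, a vector of bounded norm supported on $Y$, and an error of norm $o(1)$. Since $e_c\perp\mathbf 1$ and $\|e_c\mathbf 1_Y\|=o(\sqrt n)$, we get $\langle u,e_c\rangle=o(\|e_c\|)$ uniformly in $u$. Thus $V_t$ retains a fraction $o(1)$.

Theorem 2 follows by inserting the dimensions from Theorem 1 and taking $t$ close to $\kappa$. The only remaining case is the upper bound when $\kappa=0$. Then $\tau=0$ and $\Sigma(0)=1$, so $n^{1+\delta}$ exceeds $\dim\mathcal H$. ∎

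### A.8 Proof of Corollary 1

Applied to $\mathcal D$ alone, the preceding argument shows that $W$ has gap $g_W=e^{-\Lambda(\gamma+o(1))}$.

**Upper bound.** On $U$ we have $\nu\ge\xi_0/2$, and also $\xi_0V^{\min}\le1$. The left side of (1) is therefore at most $2\|f\|^2_{L^2(\nu)}/(V^{\min}\xi_0^2)$. By Lemma 1, every nonconstant eigenfunction has $1-\lambda\ge g_W/5$, for every $\sigma$. Hence $\Gamma^*\le5/(2g_W)$.

**Lower bound.** Fix the samples, let $\sigma\to0$, and take $\xi_0=(2\pi e\sigma^2)^{-d/2}/\max(n,n')$. Each core contains the balls of radius $\sigma\sqrt d$ around its samples, and these balls are eventually disjoint. If $V$ is the volume of one ball, Stirling's formula gives $\xi_0nV\ge c_0d^{-1/2}$.

As $\sigma\to0$, we have $O\to I$ and $1-\lambda_2\to g_W$. Along a subsequence, the normalized second eigenfunction approaches a constant $u_v$ uniformly on each ball, with $u\perp\mathbf 1$. The left side of (1) is then at least $c_0nV\|f\|^2_{L^2(\nu)}$, and $V^{\min}\ge c_0nV$. It follows that $\Gamma^*\ge c_1/(d\,g_W)$. Since $\log d=o(\Lambda)$, the first claim is proved.

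If $\zeta=0$, each cost has law $2\chi_d^2$. The bound $\Pr(|\chi^2_d-d|\ge2\sqrt{dz}+2z)\le2e^{-z}$ from [18], together with a union bound, gives $\Delta C\le(8+o(1))\sqrt{2dL}$ w.h.p. Thus $\Delta C/\varepsilon\le(4+o(1))\Lambda$. For $n'=n$ and $\tau\le1$ we have $\gamma=(\sqrt2-1)/2$, which proves the second claim. ∎
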